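\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\uint}{{[0,1]}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\aouc}{\mathrm{AoUC}_{\uint}}
\newcommand{\Nash}{\mathrm{Nash}}
\newcommand{\BPIneq}{\mathrm{BPIneq}}
\newcommand{\leqW}{\leq_{\mathrm{W}}}
\newcommand{\leW}{<_{\mathrm{W}}}
\newcommand{\equivW}{\equiv_{\mathrm{W}}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Weihrauch degree of multiplayer Nash equilibria\\ without cylindrical decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much non-computable help is needed to find a Nash equilibrium of a finite normal form game with real payoffs and any number of players? Crook and Pauly placed this task between finitely many parallel and finitely many sequential uses of all-or-unique choice: $\aouc^* \leqW \Nash \leqW \aouc^\diamond$. Their proof adapts cylindrical algebraic decomposition. We give a short, self-contained proof. Counting parameters yields one polynomial relation between payoffs and equilibrium probabilities, and moving the game along a line segment deals with the games for which this relation is vacuous. A separate argument, using the multivariate resultant, answers their open question by showing that $\Nash \equivW \aouc^*$.

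\medskip\noindent
ACM classification: Theory of computation--Computability; Mathematics of computing--Nonlinear equations
\end{abstract}

\section{Introduction}

Suppose that we can approximate the payoffs of a finite game as closely as we like. Can we do the same for one of its Nash equilibria? We cannot, and one obstacle is division. Mixed equilibria encode solutions of equations $\beta z=\alpha$ with $0\le\alpha\le\beta$. If $\beta=0$ then every $z\in\uint$ is a solution, but no approximation tells us that this is the case. The principle that overcomes this obstacle is all-or-unique choice.

Crook and Pauly \cite{CP} proved that finitely many uses of this principle suffice to find an equilibrium, however many players there are. They pass to general systems of polynomial inequalities, and rework cylindrical algebraic decomposition (CAD) so that it runs without equality tests.

We show that their theorem needs none of this machinery. Up to finitely many alternatives, a game together with one of its equilibria has no more degrees of freedom than the game alone. Hence each equilibrium probability satisfies a polynomial equation whose coefficients depend on the payoffs. For a degenerate game this equation may read $0=0$. We then perturb the game in a known direction and use the first non-zero term of the expansion. We cannot tell which term that is, but all-or-unique choice lets us try them all.

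The complete proof takes up Subsections \ref{subsec:uni}--\ref{subsec:reductions}. Besides basic computable analysis, it uses only Nash's existence theorem and the fact that $m+1$ rational functions of $m$ variables are algebraically dependent. Section \ref{sec:open}, on which this proof does not depend, goes on to close the gap between the two bounds.

\section{Constructive game theory and earlier work}

Bridges \cite{Bridges} showed that the minimax theorem is non-constructive. Pauly \cite{Pauly} determined the Weihrauch degree of finding equilibria in two-player games, and Kihara and Pauly \cite{KP} separated parallel from sequential uses of all-or-unique choice. The closest work to ours is \cite{CP} (see also the thesis \cite{Crook}), which contains the only earlier proof of the multiplayer upper bound that we know. From it we keep the plan of first listing finitely many candidates and then selecting one.

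Our ingredients have classical sources. Solving the indifference equations for some of the payoffs is a device from Harsanyi's proof of the oddness theorem \cite{Harsanyi}. Taking the lowest non-zero coefficient in a perturbation parameter is the idea of Canny's generalised characteristic polynomial \cite{Canny}. Telling roots apart by the signs of derivatives is Thom's lemma \cite{CR}. Section \ref{sec:open} draws on the critical point method of real algebraic geometry \cite{BPR}; see \cite{Meiburg} for a recent use of these algebraic techniques in complexity theory. Our contribution is to combine them so that no case distinction has to be decided.

\section{Computable analysis and Weihrauch reducibility}

We follow the conventions of \cite{BGP}. A real number is given by rational approximations, the $e$-th having error below $2^{-e}$. A polynomial is given by a bound on its degree and its coefficients. Being non-zero is thus semidecidable for both. A closed subset of a cube is given by a list, possibly with pauses, of rational open boxes exhausting its complement. We can compute the closed set defined by finitely many non-strict polynomial inequalities. By compactness, if a closed subset of a cube is a singleton then we can compute its element.

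We write $f\leqW g$ if $f$ can be computed with one oracle call to $g$. The degree $g^*$ allows finitely many simultaneous calls to $g$. The degree $g^\diamond$ allows finitely many calls, each of which may depend on earlier answers. An instance of $\aouc$ is a closed subset of $\uint$ that is either the whole interval or a singleton, and a solution is any of its points. For example, $\{z\in\uint\mid\beta z=\alpha\}$ is an instance whenever $0\le\alpha\le\beta$.

The \emph{format} of a game consists of disjoint, finite, non-empty action sets $A_1,\dots,A_n$, one for each player. Let $A$ be their union. A game of this format is a vector $G\in\R^m$ of payoffs, where $m=n\prod_i|A_i|$. For $x\in\uint^A$ and $a\in A_i$, let $u_a(G,x)$ be the usual polynomial expression for the expected payoff of player $i$ when she plays $a$ and the others follow $x$. Then $x$ is a \emph{Nash equilibrium} of $G$ iff
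\begin{equation}\label{eq:nash}
\sum_{a\in A_i}x_a=1
\quad\text{and}\quad
x_a\bigl(u_a(G,x)-u_b(G,x)\bigr)\ge0
\qquad\text{for all $i$ and all } a,b\in A_i .
\end{equation}
Let $\delta(G,x)\ge0$ be the sum of the amounts by which these conditions are violated. The function $\delta$ is computable, hence continuous, and it vanishes exactly at the equilibria. Every game has an equilibrium \cite{Nash}. The problem $\Nash$ receives a format and a game, and returns one.

\section{Overview of our results}

Our main purpose is a new proof of the following.

\begin{theorem}[Crook and Pauly {\cite[Theorem 1]{CP}}]\label{thm:main}
$\aouc^*\leqW\Nash\leqW\aouc^\diamond$.
\end{theorem}

For the upper bound we compute finitely many univariate polynomials, such that all coordinates of some equilibrium are roots of a non-zero one among them (Lemmas \ref{lem:relation} and \ref{lem:list}). One round of oracle calls lists these roots (Lemma \ref{lem:roots}), and a knockout tournament picks an equilibrium (Corollary \ref{cor:upper}). The lower bound is known from \cite{Pauly}, and we include a direct proof as Proposition \ref{prop:lower}.

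It is asked in \cite[Section 6]{CP} which of the two reductions is strict. Let $\BPIneq$ receive finitely many real polynomials $q_i$ in $n$ variables, and return some $x\in\uint^n$ with all $q_i(x)\ge0$, or an arbitrary point of $\uint^n$ if there is no such $x$.

\begin{theorem}[Proven in Section \ref{sec:open}]\label{thm:exact}
$\Nash\equivW\BPIneq\equivW\aouc^*$.
\end{theorem}

\section{Roots of polynomials and Nash equilibria}

\subsection{Univariate polynomials}\label{subsec:uni}

Once we prescribe the signs of the derivatives, root finding is already an all-or-unique problem.

\begin{lemma}\label{lem:roots}
From $p\in\R[z]$ with degree bound $d$ we can compute $2^d$ instances of $\aouc$ such that, if $p\neq0$, every root of $p$ in $\uint$ is the unique solution of one of them.
\end{lemma}

\begin{proof}
For $\sigma\in\{-1,1\}^d$ we compute the closed set
\[
Z_\sigma=\{z\in\uint\mid p(z)=0\text{ and }\sigma_j\,p^{(j)}(z)\ge0\text{ for }1\le j\le d\}.
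\]
Every root in $\uint$ lies in one of these sets. If $p=0$, they all equal $\uint$.

If $p\ne0$, each has at most one point. For suppose that $y<z$ both lie in $Z_\sigma$. The constant $p^{(d)}$ is monotone on $[y,z]$. If $j\ge1$ and $p^{(j)}$ is monotone on $[y,z]$, then $\sigma_jp^{(j)}\ge0$ extends from the endpoints to the whole interval, so $p^{(j-1)}$ is monotone there too. Thus $p$ is monotone on $[y,z]$ and zero at both ends, which forces $p=0$.

It remains to repair the empty sets, which we do in the usual way (cf.\ \cite[Proposition 6.1]{BG}). We copy the name of $Z_\sigma$ interval by interval. If the next interval would complete a cover of $\uint$, we instead pick a rational $r\in\uint$ not yet covered and continue with a name of $\{r\}$. By compactness, this happens exactly when $Z_\sigma$ is empty.
\end{proof}

\subsection{Polynomials that vanish at an equilibrium}

\begin{lemma}\label{lem:relation}
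From a format we can compute a non-zero rational polynomial $P$ in $m+1$ variables such that $P(G,x_a)=0$ for every game $G$ of this format, every equilibrium $x$ of $G$ and every $a\in A$.
\end{lemma}

\begin{proof}
It suffices to treat one action $a$ and the equilibria with given supports $\emptyset\neq S_i\subseteq A_i$, since we can multiply the finitely many resulting polynomials. Pick $s_i\in S_i$ and let $B=\bigcup_i(S_i\setminus\{s_i\})$. The probabilities $(x_b)_{b\in B}$ determine $x$, because $x$ vanishes outside the supports and $x_{s_i}=1-\sum_{b\in B\cap A_i}x_b$.

For $b\in B\cap A_i$, let $g_b$ be the payoff of player $i$ when she plays $b$ and every other player $j$ plays $s_j$. These are $|B|$ distinct coordinates of $G$. At an equilibrium with the given supports,
\[
u_b(G,x)=u_{s_i}(G,x).
\]
This equation only involves payoffs of player $i$ for playing $b$ or $s_i$. So it contains no $g_{b'}$ with $b'\ne b$, and it is linear in $g_b$ with coefficient $\prod_{j\ne i}x_{s_j}>0$. We solve it for $g_b$.

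We have now expressed the $m+1$ numbers $(G,x_a)$ as fixed rational functions over $\Q$ of $m$ parameters, namely the $|B|$ probabilities $x_b$ and the $m-|B|$ remaining payoffs. The denominators do not vanish at the equilibria in question. A field of rational functions in $m$ variables has transcendence degree $m$, so these $m+1$ functions satisfy a non-zero polynomial relation over $\Q$. Identities between rational functions over $\Q$ are decidable, so we find such a relation by exhaustive search.
\end{proof}

For a particular game, $P(G,z)$ may be the zero polynomial in $z$. The next lemma gets around this without testing whether it is.

\begin{lemma}\label{lem:list}
From a game $G$ we can compute $p_0,\dots,p_D\in\R[z]$ such that, for some $k$ and some equilibrium $x$ of $G$, we have $p_k\ne0$ and $p_k(x_a)=0$ for all $a\in A$.
\end{lemma}

\begin{proof}
Take $P$ from Lemma \ref{lem:relation}, and let $D$ be its total degree. Since $P\ne0$, a search finds a rational game $H\in\Q^m$ such that $P(H,z)$ is not the zero polynomial. Put $G_t=(1-t)G+tH$ and expand
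\[
P(G_t,z)=\sum_{j=0}^{D}t^j\,p_j(z).
\]
The coefficients of the $p_j$ are obtained from $G$ by additions and multiplications with known rational constants. Setting $t=1$ shows that not all $p_j$ are zero. Let $k$ be least with $p_k\ne0$.

For each $t\in(0,1]$ let $x^t$ be an equilibrium of $G_t$. By compactness, $x^t$ converges to some $x$ along a sequence $t\to0$. As $\delta$ is continuous, $x$ is an equilibrium of $G$. For every $a\in A$,
\[
0=t^{-k}P(G_t,x^t_a)=p_k(x^t_a)+O(t),
\]
and in the limit we get $p_k(x_a)=0$.
\end{proof}

Note that $k$ and the equilibria $x^t$ occur only in the correctness argument. We never compute them.

\subsection{The two reductions}\label{subsec:reductions}

\begin{corollary}\label{cor:upper}
$\Nash\leqW\aouc^\diamond$.
\end{corollary}

\begin{proof}
Given $G$, compute $p_0,\dots,p_D$ by Lemma \ref{lem:list}. Apply Lemma \ref{lem:roots} to each of them and let the oracle solve all resulting instances. The answers form a finite list $Z$ that includes all roots of $p_k$ in $\uint$. Hence one of the finitely many vectors in $Z^A$ is an equilibrium.

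These vectors now play a knockout tournament. For a match between $x$ and $y$, we ask the oracle for $z\in\uint$ with
\[
\bigl(\delta(G,x)+\delta(G,y)\bigr)\,z=\delta(G,x),
\]
and compute a rational $q$ with $|q-z|<\frac12$. We keep $x$ if $q<\frac12$, and $y$ otherwise. If only $x$ is an equilibrium, then $z=0$ and we keep $x$. If only $y$ is, then $z=1$ and we keep $y$. So any match involving an equilibrium is won by an equilibrium, and the overall winner is one.
\end{proof}

\begin{proposition}[cf.\ \cite{Pauly} and {\cite[Proposition 8]{KP}}]\label{prop:lower}
$\aouc^*\leqW\Nash$.
\end{proposition}

\begin{proof}
Consider an instance $I$ of $\aouc$. If its name first removes a point of $\uint$ at step $s$, then $I$ is a singleton $\{c\}$, and we put $(\alpha,\beta)=(2^{-s}c,2^{-s})$. If this never happens, we put $(\alpha,\beta)=(0,0)$. This pair is computable from the name, $0\le\alpha\le\beta$, and $I=\{z\in\uint\mid\beta z=\alpha\}$.

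Let two players with two actions each choose their first actions with probabilities $z$ and $y$, and give them the expected payoffs $z(1-2y)$ and $y(\beta z-\alpha)$, respectively. In an equilibrium, $\beta z>\alpha$ would force $y=1$, then $z=0$, and so $\alpha<0$. Likewise, $\beta z<\alpha$ would force $y=0$, then $z=1$, and so $\beta<\alpha$. Hence $z\in I$. To solve several instances at once, we use a separate pair of players for each.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{Comparison with the original proof}

The proof in \cite{CP} guesses a support and then eliminates one variable at a time. This requires reducta, principal subresultant coefficients, over-approximations for unknown degrees, a delineability lemma, and the lifting of sample points that may never be determined. It also imports a root-finding algorithm from \cite{LP} and results on composition from \cite{KP}.

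Here, Lemma \ref{lem:relation} eliminates all variables at once, and it does so over $\Q$, before any payoff is read. All degenerate cases are covered by the single limit in Lemma \ref{lem:list}. This is possible because we want only one solution, and because the perturbed games still have solutions. In return, we obtain no sample points for the cells of a decomposition, and we make no claim about running time.

\section{The open question}\label{sec:open}

The tournament makes its calls after the candidates are known. To prove Theorem \ref{thm:exact} we avoid this by asking the oracle for whole sets of points. Let $\mathbf K$ be the space of non-empty compact subsets of $\uint^n$, with the Hausdorff distance $d_H$ for the maximum norm. It is a computably compact computable Polish space. We use two published results.

\begin{fact}[{\cite[Proposition 11 and Corollary 12]{KP}}]\label{fact:aouc}
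For a computably compact computable Polish space $\mathbf X$, the problem $\mathrm{AoUC}_{\mathbf X}$ of finding a point in a closed set that is either $\mathbf X$ or a singleton is Weihrauch reducible to $\aouc$.
\end{fact}

For $\mathbf X=\mathbf K$ this holds uniformly in $n$: apply it once to the non-empty compact subsets of the Hilbert cube, and project to the first $n$ coordinates.

\begin{fact}[{\cite[Chapter 3, Theorem 2.3 and \S4]{CLO}}]\label{fact:res}
From $N\geq 1$ and $e\ge1$ we can compute an integer polynomial in the coefficients of $N+1$ forms of degree $e$ in $N+1$ variables, their \emph{resultant}, which vanishes iff the forms have a common non-zero complex root.
\end{fact}

\begin{lemma}\label{lem:positive}
From a finite system of polynomial inequalities $q_i\ge0$ with solution set $E\subseteq\uint^n$ we can compute real multivariate polynomials $p_0,\dots,p_D$, with $p_0\ne0$, such that the following holds. Given the system and the largest $k$ with $p_k\ne0$, we can enumerate the rational open boxes that meet $E$.
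\end{lemma}

\begin{proof}
Include the inequalities defining $\uint^n$ in the system, and put $f(x,w)=\sum_i(q_i(x)-w_i^2)^2$. This is a non-negative polynomial in $N$ variables $v=(x,w)$, and $E$ is the projection of its zero set $V$. So it suffices to enumerate the rational open boxes meeting $V$. Fix an even bound $d\ge2$ on the degree of $f$, and write $\|v\|^d=\sum_iv_i^d$.

For a polynomial $g(v)$ of degree at most $d$, let $\Delta(g)$ be the resultant of the $N+1$ partial derivatives of the form $v_0^d\,g(v/v_0)$. If $g$ and its gradient vanish at a common point, then $\Delta(g)=0$ by Euler's identity. Expand
\[
Q(s,y,r):=\Delta\bigl(s f(v)+\|v-y\|^d-r\bigr)=\sum_{j=0}^D s^j\,p_j(y,r).
\]
We have $p_0(0,1)\ne0$, since the partial derivatives of $\|v\|^d-v_0^d$ have no common non-zero root.

Now let $k$ be given. For rational $y$ and $r>0$ with $p_k(y,r)\ne0$, we can compute a rational $s_0>1+\sum_{j<k}|p_j(y,r)/p_k(y,r)|$. Then $Q(s,y,r)\ne0$ for all $s\ge s_0$. Consider
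\[
\mu(s)=\min_{v\in\R^N}\bigl(sf(v)+\|v-y\|^d\bigr)\qquad(s>0).
\]
The minimum exists as $f\ge0$. The function $\mu$ is concave, hence continuous. A minimiser is a critical point, so $Q(s,y,\mu(s))=0$. Therefore $\mu(s)\ne r$ for all $s\ge s_0$.

We \emph{accept} $(y,r)$ if $p_k(y,r)\ne0$ and $\mu(s_0)<r$. This is semidecidable, by searching for a rational $v$ witnessing the inequality. If $(y,r)$ is accepted, continuity gives $\mu(s)<r$ for all $s\ge s_0$. So $f$ takes arbitrarily small values on the compact ball $B(y,r)=\{v\mid\|v-y\|^d\le r\}$, and this ball meets $V$. Conversely, if $p_k(y,r)\ne0$ and some $v\in V$ has $\|v-y\|^d<r$, then $(y,r)$ is accepted. The rational pairs with $p_k(y,r)\ne0$ are dense. Thus a rational open box meets $V$ iff it contains $B(y,r)$ for some accepted pair, and this is semidecidable.
\end{proof}

The next lemma is a weak form of the computability of approximate projections \cite{GMP}.

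\begin{lemma}\label{lem:retract}
From $K\in\mathbf K$ and $x\in\uint^n$ we can compute some $x'\in K$, with $x'=x$ whenever $x\in K$.
\end{lemma}

\begin{proof}
We can compute $\dist(x,K)$ and a dense sequence in $K$. At stage $e=0,1,\dots$ we verify one of $\dist(x,K)<2^{-e-1}$ and $\dist(x,K)>0$. In the first case we write a rational point at distance less than $2^{-e-1}$ from $x$ and go to the next stage. In the second case we find $x'\in K$ at distance less than $2^{-e}$ from $x$, which exists by the previous stage (for $e=0$ take any $x'\in K$). The approximations written so far are valid for $x'$, and we complete them to a name of $x'$. If the second case never occurs, then $x\in K$ and we write a name of $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By Proposition \ref{prop:lower} and \eqref{eq:nash}, we have $\aouc^*\leqW\Nash\leqW\BPIneq$. It remains to show $\BPIneq\leqW\aouc^*$. Adding the computable constant $\min_{x\in\uint^n}\max\{0,-q_1(x),-q_2(x),\dots\}$ to every $q_i$ makes the system solvable and leaves solvable systems unchanged. So we assume that the solution set $E$ is non-empty. Take $p_0,\dots,p_D$ and $k$ as in Lemma \ref{lem:positive}. For each $j$, both $j\le k$ and $j<k$ are semidecidable.

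Let $L_s\in\mathbf K$ be the cube minus the boxes listed in the first $s$ steps of a name of $E$. These sets are computable from the name and decrease to $E$, so $d_H(L_s,E)\to0$. Given $k$, we can semidecide $d_H(L_s,E)<\varepsilon$, as this holds iff $L_s$ is covered by finitely many rational open boxes of diameter less than $\varepsilon$ that meet $E$. So there is a procedure that only ever writes terms of $(L_s)$ and that, given $k$, writes a sequence $M_0\supseteq M_1\supseteq\cdots$ with $d_H(M_e,E)<2^{-e}$. This sequence satisfies
\begin{equation}\label{eq:cauchy}
d_H(M_{e'},M_e)<2^{-e'}\qquad\text{for all }e'<e.
\end{equation}

For each $j\le D$, we run this procedure with $j$ in place of $k$, and pass on its terms in order, each only after verifying \eqref{eq:cauchy} for it. Meanwhile we try to verify $j<k$. If we succeed, we abandon the procedure and repeat forever the last set passed on, or $L_0$ if there is none. For every $j\le k$ this yields a fast Cauchy sequence in $\mathbf K$. Its limit $K_j$ satisfies
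\[
K_j\supseteq E\quad\text{for }j<k,\qquad\qquad K_k=E.
\]

For each $j\le D$, we form an instance of $\mathrm{AoUC}_{\mathbf K}$ that remains all of $\mathbf K$ until we verify $j\le k$, and then becomes $\{K_j\}$. By Fact \ref{fact:aouc}, one call to $\aouc^*$ solves all these instances. It returns $K_0',\dots,K_D'\in\mathbf K$ with $K_j'=K_j$ for $j\le k$.

Starting from the origin, we apply Lemma \ref{lem:retract} with $K'_D,K'_{D-1},\dots,K'_0$ in this order. The step with $K'_k=E$ produces a point of $E$. All later sets contain $E$, so they leave this point where it is.
\end{proof}

\section{Consequences of the classification}

The consequences drawn in \cite[Section 7]{CP} from Theorem \ref{thm:main}, such as the existence of a Las Vegas algorithm for $\Nash$, no longer depend on CAD. Theorem \ref{thm:exact} adds the following, where $\Nash_2$ is the restriction of $\Nash$ to two players.

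\begin{corollary}
$\Nash\equivW\Nash_2$ and $\Nash\leW\aouc^\diamond$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:exact} with $\Nash_2\equivW\aouc^*$ from \cite{Pauly}, and with $\aouc^*\leW\aouc^\diamond$, which follows from \cite[Corollary 17]{KP}.
\end{proof}

Thus, from a name of any finite game $G$ with real payoffs we can compute a single two-player game, such that any of its equilibria, together with the name of $G$, lets us compute an equilibrium of $G$.

\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack \& M.-F.~Roy (2006): \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer.

\bibitem{BG} V.~Brattka \& G.~Gherardi (2021): Completion of choice. \emph{Annals of Pure and Applied Logic} 172. arXiv:1910.13186.

\bibitem{BGP} V.~Brattka, G.~Gherardi \& A.~Pauly (2021): Weihrauch complexity in computable analysis. In: \emph{Handbook of Computability and Complexity in Analysis}, Springer. arXiv:1707.03202.

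\bibitem{Bridges} D.~Bridges (2004): First steps in constructive game theory. \emph{Mathematical Logic Quarterly} 50, pp.~501--506.

\bibitem{Canny} J.~Canny (1990): Generalised characteristic polynomials. \emph{Journal of Symbolic Computation} 9, pp.~241--250.

\bibitem{CR} M.~Coste \& M.-F.~Roy (1988): Thom's lemma, the coding of real algebraic numbers and the computation of the topology of semi-algebraic sets. \emph{Journal of Symbolic Computation} 5, pp.~121--129.

\bibitem{CLO} D.~Cox, J.~Little \& D.~O'Shea (2005): \emph{Using Algebraic Geometry}, 2nd edition. Springer.

\bibitem{Crook} T.~Crook (2024): \emph{Computable Analysis and Game Theory: From Foundations to Applications}. Ph.D.\ thesis, Swansea University.

\bibitem{CP} T.~Crook \& A.~Pauly (2021): The Weihrauch degree of finding Nash equilibria in multiplayer games. arXiv:2109.00972.

\bibitem{GMP} G.~Gherardi, A.~Marcone \& A.~Pauly (2019): Projection operators in the Weihrauch lattice. \emph{Computability} 8. arXiv:1805.12026.

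\bibitem{Harsanyi} J.~C.~Harsanyi (1973): Oddness of the number of equilibrium points: a new proof. \emph{International Journal of Game Theory} 2, pp.~235--250.

\bibitem{KP} T.~Kihara \& A.~Pauly (2016): Dividing by zero -- how bad is it, really? In: \emph{MFCS 2016}, LIPIcs 58. arXiv:1606.04126.

\bibitem{LP} S.~Le Roux \& A.~Pauly (2015): Finite choice, convex choice and finding roots. \emph{Logical Methods in Computer Science} 11(4). arXiv:1302.0380.

\bibitem{Meiburg} A.~Meiburg (2026): $\exists\R\subseteq\mathsf{CH}$. arXiv:2610.10514.

\bibitem{Nash} J.~Nash (1951): Non-cooperative games. \emph{Annals of Mathematics} 54, pp.~286--295.

\bibitem{Pauly} A.~Pauly (2010): How incomputable is finding Nash equilibria? \emph{Journal of Universal Computer Science} 16, pp.~2686--2710.

\end{thebibliography}

\end{document}
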